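# Tracing Long-Short Efficient Frontiers in Nearly Linear Time When Factor Model Inputs Are Noisy

Claude

*Autonomous unpublished manuscript*

Fast critical line algorithms for factor and scenario models inspect all $n$ securities at every corner portfolio. A frontier with about $n$ corners therefore costs about $n^2$ operations. This paper gives an exact algorithm that inspects a security only when it might be about to change status. If expected returns and factor loadings carry independent Gaussian noise of small size $\sigma$, the expected total work is about $n/\sigma^2$. If only expected returns are noisy, it is about $n^{3/2}/\sigma$.

These bounds omit logarithms and a polynomial in the numbers of factors and constraints. They assume Property P of Jacobs, Levy, and Markowitz, general position, bounded data, idiosyncratic variances bounded away from zero, a well-conditioned constraint matrix, boundedly many cash-like variables, and one given efficient portfolio. They cover the entire frontier if a riskless portfolio is feasible, and otherwise all risk tolerances above a cutoff that enters logarithmically. Under the Orthogonal Vectors hypothesis, with $O(\log^2 n)$ factors, the rate $n^{3/2}/\sigma$ is essentially optimal for $\sigma$ down to $n^{-1/2}$, and without noise essentially quadratic work is unavoidable.

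*Subject classifications:* finance, portfolio: optimization with short sales; programming, quadratic: parametric; analysis of algorithms.

## 1. Introduction

This paper asks how fast the exact mean-variance efficient set of a factor model can be computed, when the investor may sell short subject to realistic constraints.

The critical line algorithm (CLA) of Markowitz (1956) moves from one corner portfolio to the next. Sharpe (1963) and Markowitz and Perold (1981) made each move cheap for factor and scenario models. Jacobs, Levy, and Markowitz (2005), henceforth JLM, showed that the same programs solve the long-short problem when the constraints satisfy their Property P. For a fixed number of factors and constraints, a move then costs order $n$.

That is still the cost in the recent implementation of Schmelzer (2026), whose factor example with 2,560 securities has 2,561 turning points. Total work is thus quadratic on ordinary problems. By contrast, a single efficient portfolio can be found in linear time for a fixed number of factors and constraints (Megiddo and Tamir 1993). Explicit descriptions of the frontier are known in special cases, such as uncorrelated securities (Best and Hlouskova 2000). We know of no earlier subquadratic bound for tracing it with several factors and general constraints.

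Our principal result is that a little noise in the estimated inputs makes the frontier almost as cheap, as a function of $n$, as one of its points. We use the smoothed analysis of Spielman and Teng (2004): the inputs are arbitrary, Gaussian noise is added, and the resulting problem is solved exactly. Constraints and idiosyncratic variances receive no noise. The cost depends on which inputs do, as Table 1 shows.

**Table 1.** Work needed to trace the efficient set.

| Noisy inputs | Algorithm of this paper | Lower bound |
|---|---|---|
| None, with $O(n)$ corners | $n^2$ | $n^{2-o(1)}$, conditional |
| Expected returns | $n^{3/2}/\sigma$ | $(n^{3/2}/\sigma)^{1-o(1)}$, conditional |
| Expected returns and loadings | $n/\sigma^2$ | $n$, the size of the input |

*Notes.* Upper bounds hold under the assumptions of §§2 and 4. They omit the factors displayed in Theorems 1 and 2 and, with noise, require either a feasible riskless portfolio or a cutoff on risk tolerance. Conditional bounds assume the Orthogonal Vectors hypothesis and allow $O(\log^2 n)$ factors. The second concerns $\sigma=n^{-a}$, up to logarithms, with $0\le a\le 1/2$.

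The algorithm keeps an "odometer" of the distance traveled by the risk tolerance, the portfolio's factor exposures, and the Lagrange multipliers. A security is left alone until the odometer has advanced far enough for its status to change. Each segment is reported by a short formula from which any holding can be read, since printing every holding at every corner would itself take quadratic time.

Postponing tests in this way is a familiar device in kinetic data structures (Basch et al. 1999), clustering (Elkan 2003), and coordinate descent (Johnson and Guestrin 2017). The work here lies in proving that the odometer turns slowly. The securities held have small average rates of change. Noisy loadings make this impossible if the factor exposures rotate quickly.

We must also count corners. Parametric quadratic programs can have exponentially many (Gärtner et al. 2012, Mairal and Yu 2012). For the Lasso, whose path is closely related to the CLA's (Schmelzer and Hastie 2026), Li and Singer (2018) and Sharma (2026) bound the number under noise. We use their idea of conditioning on all but one column of data. A count alone, even a linear one, leaves the usual CLA with a quadratic time bound.

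The problem is set out in §2 and the algorithm in §3. The noise models appear in §4. Bounds on the odometer's speed (§5) and on the number of corners (§6) are combined in §7. The lower bounds are proved in §8, and §9 is a summary.

## 2. The Long-Short Factor Problem

There are $n$ securities and $K$ factors, transformed to be uncorrelated with unit variance.[1] Security $i$ has expected return $\mu_i$, loading vector $\beta_i$, and idiosyncratic variance $V_i>0$. Write $\gamma_i=(\mu_i,\beta_i)\in\mathbb R^{K+1}$.

A *risky* variable $X_j$ is a long or a short position in some security $i$, and each security has at most one of each. For such a variable put $V_j=V_i$ and
$$\Gamma_j=\pm\gamma_i+(c_j,0),$$
with the plus sign for a long position. The known constant $c_j$ represents, for example, a short rebate. A *riskless* variable, such as cash, borrowing, or a slack, has $V_j=0$ and $\Gamma_j=(c_j,0)$. Expected return and factor exposure are
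$$(E,\Phi)=\sum_j\Gamma_jX_j. \tag{1}$$
The constraints are
$$AX=b,\qquad 0\le X_j\le u_j. \tag{2}$$
Here $A$ has $m$ independent rows, columns $a_j$, and entries at most 1 in absolute value. The caps $u_j$ lie in $(0,\infty]$ and are infinite for riskless variables. We assume that (2) is feasible, that $E$ is bounded above on it, and that the risky variables sum to at most $H$ on it, where $H\ge1$.

We also assume JLM's *Property P*: if a feasible portfolio is long and short in one security, the smaller position can be subtracted from both, adjusting only riskless variables, without losing feasibility or lowering $E$. This property does not depend on the $\gamma_i$.

For a risk tolerance $t>0$, let $X(t)$ minimize
$$\tfrac12\widetilde V(X)-tE,\qquad \widetilde V(X)=\|\Phi\|^2+\sum_jV_jX_j^2, \tag{3}$$
subject to (2). The subtraction in Property P lowers $\widetilde V$. Hence $X(t)$ is *trim*, meaning that it is never long and short in one security, and $\widetilde V$ is its true variance. By JLM's Theorem 3, the portfolios efficient for $\widetilde V$ are exactly the trim efficient portfolios of the true model. So the task is to trace $X(t)$.

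**Optimality Conditions.** Put $\theta=(t,-\Phi)$, and let $y$ be the multipliers of $AX=b$. The *score* of variable $j$ is
$$p_j(\theta,y)=\Gamma_j'\theta-a_j'y .$$
The Kuhn-Tucker conditions are (2) together with
$$V_jX_j=\min\{\max\{p_j,0\},V_ju_j\}\ \ (j\text{ risky}),\qquad p_j\le0,\ \ X_jp_j=0\ \ (j\text{ riskless}). \tag{4}$$
The *gap* of a risky variable is $g_j=\min\{|p_j|,|p_j-V_ju_j|\}$. That of a riskless variable is $g_j=|p_j|$. A variable's *status* is IN if it lies strictly between its bounds, and otherwise OUT at zero or OUT at its cap.

**General Position.** We assume the following conditions, which hold for almost all $b$ and $c$.[2]

- (G1) At each feasible portfolio, the columns of the IN variables span $\mathbb R^m$.
- (G2) If $z\neq0$ has minimal support among solutions of $Az=0$ that involve only riskless variables, then $c'z\ne0$.
- (G3) OUT variables have zero gaps at only finitely many $t>0$, and no two do so at the same $t$.

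The risky part of $X(t)$ is unique by strict convexity, and $y(t)$ is unique by (G1). By (G2), riskless variables with zero score have independent columns, so all of $X(t)$ is unique. The graph of $(X(t),y(t))$ is a finite union of polyhedra, so this function is continuous and piecewise affine. None of this uses (G3).

The values of $t$ in (G3) are the *corners*. Between them lie *segments*, on which all statuses are constant. By convexity of the conditions (4) for given statuses, no two segments have the same statuses.

Finally, call a riskless variable a *net slack* if it occurs in just one row, and that row reads
$$\sum_iw_ix_i+X_j=b_k, \tag{5}$$
where $x_i$ is the net position in security $i$. Let $m_0$ be the number of other riskless variables, which we call *cash-like*, and put
$$d=K+1+m+m_0 .$$
JLM's example has position limits, Regulation T, a two-sided neutrality band, and a budget. There $m=m_0=4$. Limits on net sector positions do not increase $m_0$.

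## 3. The Lazy Critical Line Algorithm

On a segment, let $S$ be the set of risky IN variables and $Z$ the set of riskless IN variables. Substitute $X_j=p_j/V_j$, $j\in S$, into the definition of $\Phi$ and into $AX=b$. Append the equations $p_j=0$, $j\in Z$. This gives a square *segment system* of order at most $2d$ in $(\Phi,y,X_Z)$, with right-hand side affine in $t$.

The system is nonsingular. A solution of its homogeneous form satisfies
$$\sum_SV_jX_j^2=\sum_jX_jp_j=-\|\Phi\|^2 .$$
Thus $X_S$ and $\Phi$ vanish. Then $y=0$ by (G1), and $X_Z=0$ by (G2).

At a corner, all variables but the one in (G3) keep their status, by continuity. That variable is IN on one side and OUT on the other. Otherwise one affine formula would hold on both sides, and its gap or its distance from its bound could not vanish at the corner alone.

A change of status alters the segment system by rank one, or by one row and column. Its inverse can therefore be updated in $O(d^2)$ operations. So can the sums that give $E$ and $\widetilde V$ along the segment, namely $\sum_S(\Gamma_j,a_j)(\Gamma_j,a_j)'/V_j$ and the sums of $u_j(\Gamma_j,a_j)$ and $V_ju_j^2$ over capped variables.

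To *trace* the efficient set is to report each corner, its change of status, and the formulas for $\theta,y,X_Z,E,\widetilde V$ on each segment. Any risky holding then follows from (4) in $O(d)$ operations. Arithmetic operations, comparisons, and square roots have unit cost.

Only the search for the next corner involves all the securities. To shorten it, let $R=\max\{1,\max_j\|\Gamma_j\|\}$, and define the *odometer* $s$ along the path by
$$ds=R\,\|d\theta\|+\|dy\|_1 . \tag{6}$$
No score or gap changes faster than $s$.

The *lazy CLA* starts from $X(1)$ and runs once toward larger $t$ and once toward smaller $t$. It keeps the risky variables in a priority queue. A variable is always inserted with key $s+g_j$, evaluated at the current point. One iteration is as follows.

1. Solve the segment system. As tentative endpoint take the first point at which a riskless variable must change status, or the end of the range of $t$ if that comes first.
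2. While the least key does not exceed the odometer reading at the tentative endpoint, remove that variable from the queue. If its status would fail earlier on the current line, move the endpoint back to that point.
3. Advance to the endpoint and make the change of status. Reinsert the removed variables with new keys.

**Theorem 1.** *Under the assumptions of §2, the lazy CLA traces the efficient set exactly. If it passes $N$ corners and makes $T$ removals, it uses*
$$O\big((n+N)d^2+(n+T)(d+\ln n)\big)$$
*operations, and $T\le2n(N+2)$. A variable is removed in an iteration only if the odometer reaches its key by the end of that iteration.*

**Proof.** A variable's gap stays positive until the odometer reaches its key. So variables left in the queue cannot change status before the endpoint, and the endpoint is correct.

Keys are removed in increasing order. A variable can move the endpoint back only to a reading at least equal to its own key. Hence the final reading is at least every key removed.

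A removal and reinsertion cost $O(d+\ln n)$, and the rest of an iteration costs $O(d^2)$. Initialization costs $O(nd^2+n\ln n)$. Each risky variable is removed at most once per iteration. □

## 4. Models of Input Noise

Fix arbitrary vectors $\bar\gamma_i$, and choose units so that
$$\|\bar\gamma_i\|\le1,\qquad |c_j|\le1,\qquad v\le V_i\le1 .$$
Let $\kappa\ge1$ bound the sum of the absolute entries of the inverse of every nonsingular $m\times m$ submatrix of $A$. In JLM's example $\kappa$ is an absolute constant. For totally unimodular $A$ one may take $\kappa=m^2$.

Put $D=d\ln n$, and assume $n\ge3$, $D\le n$, and $0<\sigma\le D^{-1/2}$. We consider two ways of obtaining $\gamma_i$ from $\bar\gamma_i$.

- *Full noise* adds independent $N(0,\sigma^2)$ errors to all coordinates. Here put $\nu(\theta)=\|\theta\|$.
- *Mean noise* adds them to the expected returns only. Here put $\nu(\theta)=t$, the first coordinate of $\theta$.

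In either model, for fixed $(\theta,y)$, a risky score is Gaussian with standard deviation $\sigma\nu(\theta)$. Condition (G3) is required only with probability one. Below, $C$ denotes an absolute constant that may change from line to line.

The path depends on the noise, so we need estimates that hold for all $(\theta,y)$ at once. The first lemma is a standard relative form of the inequality of Vapnik and Chervonenkis (1971). We prove it because the securities are not identically distributed.

**Lemma 1.** *Let $\gamma_1,\dots,\gamma_n$ be independent, and consider a semialgebraic family of tuples of sets $F=(F_1,\dots,F_n)$. Suppose that, for any $2n$ points $z_i,z_i^*$, the indicators of $z_i\in F_i$ and $z_i^*\in F_i$ form at most $\Pi$ patterns as $F$ varies. Let $N_F=\#\{i:\gamma_i\in F_i\}$ and $r\ge4$. With probability at least $1-4\Pi(2/3)^r$, every $F$ satisfies*
$$N_F\le4\,\mathbb EN_F+r,\qquad \mathbb EN_F\le4N_F+2r .$$

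**Proof.** Let $N_F^*$ be the count for an independent copy of the sample. If $F$ violates the first inequality, Markov's inequality gives $N_F>2N_F^*+r$ with conditional probability at least $1/2$. If it violates the second, then $\mathbb EN_F>8$, and Chebyshev's inequality gives $N_F^*\ge\mathbb EN_F/2>2N_F+r$ with conditional probability at least $1/2$. By symmetry, the probability of a violation is at most
$$4\Pr\{N_F-2N_F^*>r\text{ for some }F\}.$$

Fix both samples and exchange each pair $\gamma_i,\gamma_i^*$ independently with probability $1/2$. For a given pattern, $N_F-2N_F^*$ is a sum of independent terms. Each term $Y$ is $0$, or is $-1$, or is equally likely to be $1$ or $-2$. In every case $\mathbb E(3/2)^Y\le1$. So the sum exceeds $r$ with probability at most $(2/3)^r$. Add over the patterns. □

We shall twice use the standard fact that $M$ affine functions of $q$ variables have at most $(2M+1)^q$ sign patterns.

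**Lemma 2.** *There is an event $\mathcal G$, of probability at least $1-e^{-5D}$, on which the following hold.*

*(a) $\|\gamma_i-\bar\gamma_i\|\le C\sigma\sqrt D$ for all $i$. In particular, $R\le C$.*

*(b) For all $\theta$ with positive first coordinate, all $y$, and all $\varepsilon>0$,*
$$\#\{j\text{ risky}:g_j(\theta,y)\le\varepsilon\}\le C\Big(\frac{n\varepsilon}{\sigma\nu(\theta)}+D\Big).$$

*(c) Under full noise, take any $\theta\neq0$, $y$, $\psi$, $z$, and $\rho>0$. Let $\psi^\perp$ be the component of $\psi$ orthogonal to $\theta$, and let $S=\{j\text{ risky}:0<p_j(\theta,y)<V_ju_j\}$. If $\sigma\|\psi^\perp\|\ge64\rho$, then*
$$\#\{j\in S:|p_j(\psi,z)|\le\rho\}\le|S|/4+CD .$$

**Proof.** Part (a) is a Gaussian tail bound.

For the other parts, apply Lemma 1 to long and short positions separately. For fixed $\gamma_i$, each membership in question is decided by the signs of at most four affine functions of at most $2d+1$ parameters. Thus $\Pi\le(16n+1)^{2d+1}$, and $r=CD$ suffices.

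In (b), each variable qualifies with probability at most $2\varepsilon/(\sigma\nu)$.

In (c), fix the parameters and condition on $\Gamma_j'\theta$, which decides whether $j\in S$. Then $p_j(\psi,z)$ is Gaussian with standard deviation $\sigma\|\psi^\perp\|$. It lies in $[-\rho,\rho]$ with probability at most $1/64$. The two inequalities of Lemma 1 therefore bound the count by $\mathbb E|S|/16+CD\le|S|/4+CD$. □

## 5. Speed of the Efficient Path

Define
$$W_0=\kappa^2\sqrt{n/v},\qquad W=\begin{cases}\kappa^2/(\sigma\sqrt v)&\text{under full noise,}\\ W_0&\text{under mean noise.}\end{cases}$$
A dot denotes a derivative with respect to $t$.

**Lemma 3.** *On $\mathcal G$, every segment satisfies*
$$|\dot s|\le C\min\{W_0,\ W\nu(\theta)/t\}. \tag{7}$$
*If the gap of an OUT variable vanishes at an endpoint $t^*>0$ of the segment, then also $|\dot g_j|\le C\kappa H/t^*$.*

**Proof.** Write $\psi=\dot\theta=(1,-\dot\Phi)$. On the segment $A\dot X=0$, and
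$$V_j\dot X_j=p_j(\psi,\dot y)\quad\text{for every IN variable.} \tag{8}$$

*Holdings.* Multiply (8) by $\dot X_j$ and add. By (1),
$$Q:=\sum_SV_j\dot X_j^2+\|\dot\Phi\|^2=\dot E .$$
Extend the columns of $Z$ to a basis. This yields $\pi$ with $\|\pi\|_1\le\kappa$ and $a_j'\pi=c_j$ for $j\in Z$. Let $\Gamma_{j0}$ be the first coordinate of $\Gamma_j$, and put $\rho=(R+\kappa)/\sqrt v$. Then
$$Q=\sum_S(\Gamma_{j0}-a_j'\pi)\dot X_j\le\rho\sqrt{|S|\,Q}.$$
So $Q\le\rho^2|S|$. Since $V_j\le1$,
$$\|\psi\|\le1+\rho\sqrt{|S|},\qquad \sum_Sp_j(\psi,\dot y)^2\le\rho^2|S| . \tag{9}$$

*Multipliers.* By (8) and $A\dot X=0$, the vector $\dot y$ minimizes $\sum_S(\Gamma_j'\psi-a_j'z)^2/V_j$ over $z$, subject to $a_j'z=\Gamma_j'\psi$ for $j\in Z$. The minimizer is unique by (G1).

A weighted least-squares solution of a full-rank system is a convex combination of the solutions of its nonsingular square subsystems (Ben-Tal and Teboulle 1990). Letting the weights on $Z$ tend to infinity extends this to $\dot y$. Hence $\|\dot y\|_1\le\kappa R\|\psi\|$, and
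$$|\dot s|\le C\kappa\|\psi\| . \tag{10}$$
With (9), this gives $|\dot s|\le CW_0$, which is all that (7) asserts under mean noise.

*Rotation.* Assume full noise. By (9), at least three-quarters of the members of $S$ have $|p_j(\psi,\dot y)|\le2\rho$. Lemma 2(c) shows that either $\sigma\|\psi^\perp\|<128\rho$ or $|S|\le CD$. In the second case, (9) gives $\|\psi\|\le C\rho\sqrt D\le C\rho/\sigma$. So in both cases $\|\psi^\perp\|\le C\rho/\sigma$.

Write $\psi=\alpha\theta+\psi^\perp$. The first coordinate of this equation gives $|\alpha|t\le1+\|\psi^\perp\|$. Since $t\le\|\theta\|$,
$$t\|\psi\|\le(1+2\|\psi^\perp\|)\|\theta\|\le C\rho\|\theta\|/\sigma .$$
With (10), this proves (7).

*The last assertion.* Extend the segment's formulas to $t=0$, obtaining $X^0,\theta^0,y^0$. These satisfy the optimality conditions for minimizing $\widetilde V$ subject to $AX=b$, with OUT variables fixed and IN variables unrestricted. Therefore $\widetilde V(X^0)\le\widetilde V(X(t))\le CH^2$. It follows that $\|\theta^0\|$ and all $|V_jX_j^0|$ are at most $CH$.

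The equations $a_j'y^0=\Gamma_j'\theta^0-V_jX_j^0$ for IN variables now give $\|y^0\|_1\le C\kappa H$. So the gap of an OUT variable is an affine function of $t$ with intercept at most $C\kappa H$ in absolute value. If it vanishes at $t^*$, its slope is as claimed. □

## 6. Number of Corner Portfolios

Fix $t_0\in(0,1]$, and put
$$t_1=n^2\kappa H/\sigma,\qquad \ell=\ln(t_1/t_0).$$
Let $N_1$ count the corners in $[t_0,t_1]$, and $N_2$ those above $t_1$.

**Lemma 4.** $\ \mathbb E[N_1\mathbf 1_{\mathcal G}]\le C\,2^{m_0}\sqrt D\,nW\ell/\sigma\ $ *and* $\ \mathbb E[N_2\mathbf 1_{\mathcal G}]\le C\,2^{m_0}$.

**Proof.** Call a corner *principal* if a risky variable or a net slack changes status there. Since statuses never recur, at most $2^{m_0}$ consecutive segments can pass without a principal corner. It suffices to count principal corners.

Let $B_j(t,\varepsilon)$ be the event that $j$ is OUT at $t$ with $0<g_j<\varepsilon$ and that, if $j$ is a risky variable at zero, its security is not held at all. Put
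$$\omega(t)=C\min\{W_0,\ W\nu(\theta(t))/t,\ \kappa H/t\}.$$

Consider a principal corner of variable $j$. If $j$ is risky, the opposite position is zero on the side where $j$ is IN, because portfolios are trim. That position keeps its status across the corner. So for small $\varepsilon$, the event $B_j$ holds on an adjacent interval of length $\varepsilon/|\dot g_j|$. On $\mathcal G$, Lemma 3 gives $\omega\ge|\dot g_j|$ there.

By Fatou's lemma, the number $N_I$ of principal corners in an open interval $I$ satisfies
$$\mathbb E[N_I\mathbf 1_{\mathcal G}]\le\liminf_{\varepsilon\downarrow0}\int_I\frac1\varepsilon\sum_j\mathbb E\big[\omega(t)\mathbf 1_{B_j(t,\varepsilon)\cap\mathcal G}\big]\,dt, \tag{11}$$
where $j$ ranges over risky variables and net slacks. Fix $t$ and split the integrand into three parts.

*Positions at zero.* On $B_j$, the pair $(\theta,y)$ equals that of the model with the security $i$ in question deleted. That model inherits (G1) and (G2). If it is feasible, its pair is therefore unique and independent of $\gamma_i$. Given the other securities, $B_j$ has probability at most $\varepsilon/(\sigma\nu)$, with $\nu$ evaluated in the deleted model. Since $\omega\le CW\nu/t$, these terms contribute at most $CnW/(\sigma t)$.

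*Positions at their caps.* Condition on all data but $z=\pm\mu_i$, signed as the position is. If $X_j=u_j$, then raising $z$ leaves (4) true with the same $X$ and $y$. Indeed, $p_j$ rises, the score of the opposite (zero) position falls, and no other score moves. So the values of $z$ with $X_j=u_j$, if any, form a half-line. On it $\omega$ is constant and $g_j$ has slope $t$.

Put $\eta=\sigma t/\sqrt D$, and let $\varepsilon\le\eta$. The values of $z$ giving $B_j\cap\mathcal G$ lie in an interval of length $\varepsilon/t$, within $C\sigma\sqrt D$ of the mean of $z$. If $z^*$ is one of them, then $g_j\le2\eta$ throughout $[z^*,z^*+\eta/t]$. The Gaussian density varies by at most a constant factor over these two intervals. Hence
$$\mathbb E[\omega\mathbf 1_{B_j\cap\mathcal G}]\le C\,\frac\varepsilon\eta\,\mathbb E[\omega\mathbf 1_{\{g_j\le2\eta\}}].$$
Sum over $j$. On $\mathcal G$ use Lemma 2(b). Off $\mathcal G$ use $\omega\le CW_0$ and $ne^{-5D}\le1$. These terms contribute at most
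$$\frac C\eta\Big(\frac{n\eta W}{\sigma t}+DW_0\Big)=\frac{C(nW+D^{3/2}W_0)}{\sigma t}.$$

*Net slacks.* Suppose that $X_j=0$ in (5). Then $w\ne0$ by (G1). For $h\ge0$, add $hw$ to $\mu$ and $th$ to $y_k$. This raises $g_j$ by $th$ and changes no other score, so $X$ remains optimal. Thus, for fixed loadings, $B_j$ meets each line parallel to $w$ in a set of length at most $\varepsilon\|w\|/t$. Its probability is at most $\varepsilon\sqrt n/(\sigma t)$. These terms contribute at most $Cm\sqrt nW_0/(\sigma t)$.

In both noise models $W_0\le W\sqrt{n/D}$, and $m\le D\le n$. So the integrand in (11) is at most $C\sqrt D\,nW/(\sigma t)$. Integration over $(t_0,t_1)$ gives the first bound.

All three cases also show that $\Pr B_j\le C\varepsilon\sqrt n/(\sigma t)$. Using $\omega\le C\kappa H/t$, the integrand is at most $Cn^{3/2}\kappa H/(\sigma t^2)$. Its integral over $(t_1,\infty)$ is at most $C$. □

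## 7. Time to Trace the Efficient Set

**Theorem 2.** *Make the assumptions of §§2 and 4, and let $0<t_0\le1$. Given $X(1)$, the lazy CLA traces the efficient set exactly for all $t\ge t_0$. Its expected number of operations is at most*
$$C\,\frac{2^{m_0}\kappa^2(d\ln n)^{5/2}}{\sqrt v}\,\ln\!\Big(\frac{n\kappa H}{\sigma t_0}\Big)\times\begin{cases}n/\sigma^2&\text{under full noise,}\\ n^{3/2}/\sigma&\text{under mean noise.}\end{cases}$$

**Proof.** First work on $\mathcal G$. Each removal follows an insertion at some reading $s$ with some gap $g$. By Theorem 1, the path covers the stretch $[s,s+g]$ of odometer readings before that variable is inserted again. So the stretches of one variable do not overlap. Put $\varepsilon_0=\sigma d/n\le1$, and divide the stretches into three classes.

The first class consists of stretches that extend above $t_1$. Each begins at a corner above $t_1$ or contains $t_1$. There are at most $Cn(N_2+1)$ of them.

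The second class consists of the other stretches that begin with $g\le\varepsilon_0\nu$. By Lemma 2(b), at most $CD$ of these begin at any one point. There are at most $CD(N_1+1)$ in all.

The remaining stretches begin with $g>\varepsilon_0\nu$. Neither $g_j$ nor $\nu$ changes faster than the odometer, so $\max\{g_j,\varepsilon_0\nu\}\le2g$ throughout such a stretch. Their number is therefore at most
$$2\int_{t_0}^{t_1}\sum_{j\text{ risky}}\frac{|\dot s|}{\max\{g_j,\varepsilon_0\nu\}}\,dt . \tag{12}$$
Group the gaps by powers of two and apply Lemma 2(b):
$$\sum_j\frac1{\max\{g_j,\varepsilon_0\nu\}}\le\frac{2n}{\sigma\nu}+C\sum_{k=0}^{\lceil\log_2n\rceil}\frac{2^kd+D}{2^k\varepsilon_0\nu}\le\frac{Cn\ln n}{\sigma\nu}.$$
By (7), the quantity (12) is at most $Cn(\ln n)W\ell/\sigma$.

Adding the three classes and using Lemma 4,
$$\mathbb E[T\mathbf 1_{\mathcal G}]\le C\,2^{m_0}D^{3/2}nW\ell/\sigma .$$
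By Theorem 1 and Lemma 4, the expected work on $\mathcal G$ is at most $C\,2^{m_0}D^{5/2}nW\ell/\sigma$. This is the stated bound.

It remains to treat the complement of $\mathcal G$. The statuses on a segment are determined by the signs of at most $5n$ affine functions of $(\theta,y)$. So there are never more than $(10n+1)^d\le e^{4D}$ segments, and the work never exceeds $CnD^2e^{4D}$. The complement has probability at most $e^{-5D}$, and so adds at most $CnD^2$. □

In JLM's example the investor may hold only cash. In that situation the cutoff can be removed.

**Theorem 3.** *Suppose in addition that some feasible portfolio has no risky holdings, and let $X^*$ have the greatest return among such portfolios. Let $\Delta$ be the least of $1$, the caps, and the positive entries of $X^*$. Then the lazy CLA traces the entire efficient set within the bound of Theorem 2, with $t_0$ replaced by $v\Delta$.*

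**Proof.** The columns of the positive entries of $X^*$ span $\mathbb R^m$ by (G1). They are independent by (G2) and optimality, so they form a basis. Choose $\pi$ with $a_j'\pi=c_j$ on this basis, and put $e_j=\Gamma_{j0}-a_j'\pi$. On the feasible set, $E$ equals a constant plus $\sum_je_jX_j$. Optimality of $X^*$ gives $e_j\le0$ for riskless variables. On $\mathcal G$, all $|e_j|\le C\kappa$.

Drop the caps and the sign constraints on basic variables. The relaxed problem is solved by setting nonbasic riskless variables to zero and risky variables to $tY$, where $Y\ge0$ minimizes $\frac12\widetilde V(Y)-e'Y$. From $v\|Y\|^2\le\widetilde V(Y)=e'Y$ we get $\|Y\|_1\le C\kappa n/v$. The basic variables differ from those of $X^*$ by at most $\kappa t\|Y\|_1$.

The dropped constraints therefore hold strictly for $t<t_0:=v\Delta/(C\kappa^2n)$. So on $\mathcal G$ there is no corner below this $t_0$, and continuing to $t=0$ costs at most $2n$ further removals. Apply Theorem 2. Its estimate off $\mathcal G$ already covers all $t>0$. □

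Thus, for JLM's constraints in general position, with fixed $K$, $H$, $v$, $\Delta$ and full noise, the entire frontier costs $n/\sigma^2$ expected operations up to logarithms. Finding $X(1)$ does not change this order.[3]

## 8. Lower Bounds

Noise in the loadings was used in Lemma 3 to keep the factor exposures from rotating quickly. We now show that, without it, the exposures can be steered through a long list of prescribed points. Deciding whether any short sale ever becomes attractive then amounts to comparing two lists.

The *Orthogonal Vectors problem* gives two lists of $n$ vectors in $\{0,1\}^k$, with $k=\lceil\ln^2n\rceil$. It asks whether some vector of the first is orthogonal to some vector of the second. The *Orthogonal Vectors hypothesis* is that no bounded-error randomized algorithm solves it in time $O(n^{2-\delta})$ for any $\delta>0$.[4]

Take $\xi_1,\dots,\xi_M$ and $\zeta_1,\dots,\zeta_n$ in $\{0,1\}^k$, where $n\ge4$ and $\sqrt n\le M\le n$. Put $\tilde\xi_0=0$, $\tilde\xi_h=(\xi_h,1)$, and $\tilde\zeta_l=(-2\zeta_l,1)$. For $h\ge1$, the product $\tilde\zeta_l'\tilde\xi_h$ is $1$ for an orthogonal pair and at most $-1$ otherwise. Let
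$$\alpha=\frac1{2\sqrt{k+1}},\qquad u=\frac{\sqrt n}{100M},\qquad \varepsilon=\frac u{200(k+1)},\qquad \lambda_h=\frac12+\frac h{2M}.$$

Table 2 defines a model with $k+3$ factors, whose exposures we write as $(\Phi_1,\Phi_2,\Phi_*)$. All $V_i=1$ and all $c_j=0$. The only equation fixes the anchor at $\sqrt n$. Property P, (G1), and (G2) hold trivially, and all $\|\bar\gamma_i\|\le1$.

**Table 2.** Securities of the hard example.

| Type | Number | Position | Nominal mean | Loadings | Cap |
|---|---|---|---|---|---|
| Anchor | 1 | Long | $0$ | $(1,\ 0,\ 0)$ | None |
| Clock | $n$ | Long | $1/2$ | $(0,\ 1/\sqrt n,\ 0)$ | $2$ |
| Driver $h$ | $M$ | Long | $0$ | $(\lambda_h/4,\ -1/4,\ \alpha(\tilde\xi_h-\tilde\xi_{h-1}))$ | $u$ |
| Probe $l$ | $n$ | Short | $2\varepsilon$ | $(0,\ 0,\ \alpha\tilde\zeta_l/2)$ | $1$ |

**Lemma 5.** *Let each mean differ from its nominal value by at most $\varepsilon$. Then $X(t)$ has a short position for some $t\in[1,5]$ if and only if some $\xi_h$ is orthogonal to some $\zeta_l$. If there is no such pair, $[1,5]$ contains at most $2M$ corners. In either case, $X(1)$ can be computed in $O(n)$ operations.*

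**Proof.** First delete the probes, and let $1\le t\le5$. The drivers change $\Phi_1$ and $\Phi_2$ by at most $Mu/4=\sqrt n/400$. In particular, $1\le\Phi_1/\sqrt n\le1+1/400$.

Given the drivers' holdings, the stationarity equations for the clocks are $X_i=t\mu_i-\Phi_2/\sqrt n$. Summing them gives
$$|\Phi_2/\sqrt n-t/4|\le t\varepsilon/2+1/800<1/500 .$$
The resulting holdings lie strictly between $0$ and $2$, so they are the optimal ones.

Driver $h$ has score
$$p_h=t\mu_h+\tfrac14(\Phi_2-\lambda_h\Phi_1)-\alpha(\tilde\xi_h-\tilde\xi_{h-1})'\Phi_* . \tag{13}$$
In absolute value, the first term is at most $u/80$, and the last is at most $\|\Phi_*\|/2\le\sqrt n/400$. The middle term is below $-0.06\sqrt n$ at $t=1$ and above $0.06\sqrt n$ at $t=5$. So all drivers are at zero at $t=1$ and at their caps at $t=5$.

Say that the drivers are *in order* if, for each $h$, driver $h+1$ is positive only when driver $h$ is at its cap. In that case the sum defining $\Phi_*$ telescopes. It equals $u\alpha$ times a convex combination of two consecutive $\tilde\xi_h$. Hence $\|\Phi_*\|\le u/2$, and (13) gives
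$$p_h-p_{h+1}\ge\frac{\sqrt n}{8M}-\frac u2-\frac u{40}>u .$$
Conversely, by (4), the inequalities $p_h-p_{h+1}>u$ put the drivers in order. So the set of $t$ at which they are in order is both open and closed in $[1,5]$. It contains $1$, and hence is the whole interval. By continuity, $\Phi_*$ passes through every point $u\alpha\tilde\xi_h$.

Along this path probe $l$ has score
$$-t\mu_l+\tfrac\alpha2\tilde\zeta_l'\Phi_*,\qquad\text{where }\varepsilon\le t\mu_l\le15\varepsilon .$$
If there is no orthogonal pair, this score is always negative. The path then solves the full model, and it has at most $2M+1$ patterns of status.

If $\xi_h$ and $\zeta_l$ are orthogonal, the score at $\Phi_*=u\alpha\tilde\xi_h$ is at least $u\alpha^2/2-15\varepsilon=10\varepsilon>0$. The best portfolio without probes is then not optimal, so the optimum holds a probe.

At $t=1$, drivers and probes are zero in both cases, and the clock equations give $X(1)$. □

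**Theorem 4.** *Assume the Orthogonal Vectors hypothesis, and fix $\delta>0$. Consider models with $O(n)$ securities, $K=O(\ln^2n)$, $m=\kappa=v=1$, $m_0=0$, and $H=O(n)$. The task is to trace the efficient set over $1\le t\le5$, given $X(1)$.*

*(a) For each $a\in[0,1/2]$, there is a level of mean noise with $1/\sigma=\Theta(n^a\ln^{5/2}n)$ at which no algorithm has expected time $O((n^{3/2}/\sigma)^{1-\delta})$ for all nominal data.*

*(b) No algorithm has worst-case time $O((n+N)^{2-\delta})$, where $N$ is the number of corners in $[1,5]$.*

**Proof.** We may assume $\delta<1/2$.

(a) Let $M=\lceil n^{1/2+a}\rceil$ and $\sigma=\varepsilon/(C\sqrt{\ln n})$. Split the first list into $\lceil n/M\rceil$ groups of $M$ vectors, repeating vectors if necessary. Build the model of Table 2 for each group, and add mean noise. Condition (G3) then holds almost surely, by Endnote 2. For $C$ large, all errors are at most $\varepsilon$ with probability at least $0.99$. By Lemma 5, the traced paths then decide the Orthogonal Vectors instance.

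Building the models takes $O(n^{3/2}k)$ operations. An algorithm as in (a) would trace them in expected total time
$$O\big((n/M)(nM\ln^{5/2}n)^{1-\delta}\big)=O(n^{2-\delta}).$$
Stopping at ten times this bound leaves an error probability of at most $0.11$. This contradicts the hypothesis.

(b) Take $M=n$, with the same errors. If there is no orthogonal pair, then $N\le2n$. The algorithm would then finish within $O(n^{2-\delta})$ operations and report no short position. If it reports one, or runs longer, there is an orthogonal pair. This again contradicts the hypothesis. □

On the models of part (a), Theorem 2 gives expected time $n^{3/2}/\sigma$ times a power of $\ln n$. The upper and lower bounds therefore agree in the exponents of both $n$ and $\sigma$.

## 9. Summary

A factor or scenario model reduces each efficient segment to a small system of equations. What remains expensive is the search through all securities for the next corner. The lazy CLA replaces this search with a priority queue, and it returns the same frontier.

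Under the assumptions of §§2 and 4, its expected work is nearly linear in the number of securities when means and loadings are noisy. It grows as $n^{3/2}$ when only means are noisy. Subject to the Orthogonal Vectors hypothesis, and with polylogarithmically many factors, the exponent $3/2$ cannot be lowered. Without noise, the quadratic cost of the usual CLA is then essentially unavoidable.

The results have limits. They count exact arithmetic operations, and we report no timings. The exponent of $\sigma$ under full noise is not shown to be optimal. If no riskless portfolio is feasible, the bound excludes risk tolerances below $t_0$. Historical covariance models with zero idiosyncratic variance are not covered, nor are constraints whose coefficients are the noisy loadings themselves.

## Endnotes

1. A scenario model with probabilities $P_s$ and conditional means $\mu_{is}$ also has this form. The vector $(\sqrt{P_s}\,\mu_{is})_s$ has component $\mu_i$ along the unit vector $(\sqrt{P_s})_s$. Its orthogonal component serves as $\beta_i$.

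2. Conditions (G1) and (G2) fail only if $b$ or $c$ lies in one of finitely many hyperplanes. For (G3), fix the $\gamma_i$ and a pattern of statuses. An OUT variable $j$ has zero gap exactly when $c_j=f_j+f_j^*/t$, where $f_j$ and $f_j^*$ do not involve the $c$ of any OUT variable. Infinitely many solutions $t$ force one value of $c_j$. A solution common to $j$ and $k$ forces $(c_j,c_k)$ onto a curve. Both are null events, and Fubini's theorem accounts for the noise. In §8 each security has one position, so mean noise itself acts as a generic change of $c$. The bound of Theorem 2 does not depend on the distance to degeneracy. In JLM's example, Property P survives small changes of $b$ and $c$ if the cash rate is positive and the rebate fractions are below one.

3. Treat $\Phi$ as $K$ extra variables. Then (3) is a separable convex quadratic program with bounds and $K+m$ linking equations. Megiddo and Tamir (1993) solve such programs in linear time when the number of linking equations is fixed.

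4. On the usual machine models, the hypothesis follows from the randomized Strong Exponential Time Hypothesis (Williams 2005). Theorem 4 assumes it for the machine on which the frontier algorithm runs, here one with unit-cost real arithmetic and Gaussian sampling. Lemma 5 is unconditional.

## References

Basch, J., L. J. Guibas, J. Hershberger. 1999. Data structures for mobile data. *J. Algorithms* **31** 1–28.

Ben-Tal, A., M. Teboulle. 1990. A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* **139** 165–170.

Best, M. J., J. Hlouskova. 2000. The efficient frontier for bounded assets. *Math. Methods Oper. Res.* **52** 195–212.

Elkan, C. 2003. Using the triangle inequality to accelerate k-means. *Proc. 20th Internat. Conf. Machine Learning*.

Gärtner, B., M. Jaggi, C. Maria. 2012. An exponential lower bound on the complexity of regularization paths. *J. Comput. Geometry* **3** 168–195.

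Jacobs, B. I., K. N. Levy, H. M. Markowitz. 2005. Portfolio optimization with factors, scenarios, and realistic short positions. *Oper. Res.* **53** 586–599.

Johnson, T. B., C. Guestrin. 2017. StingyCD: Safely avoiding wasteful updates in coordinate descent. *Proc. 34th Internat. Conf. Machine Learning*.

Li, Y., Y. Singer. 2018. The well tempered Lasso. arXiv:1806.03190.

Mairal, J., B. Yu. 2012. Complexity analysis of the Lasso regularization path. *Proc. 29th Internat. Conf. Machine Learning*.

Markowitz, H. M. 1956. The optimization of a quadratic function subject to linear constraints. *Naval Res. Logist. Quart.* **3** 111–133.

Markowitz, H. M., A. F. Perold. 1981. Portfolio analysis with factors and scenarios. *J. Finance* **36** 871–877.

Megiddo, N., A. Tamir. 1993. Linear time algorithms for some separable quadratic programming problems. *Oper. Res. Lett.* **13** 203–211.

Schmelzer, T. 2026. cvxcla: An operator-based critical line algorithm for the exact mean-variance frontier. arXiv:2612.22982.

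Schmelzer, T., T. Hastie. 2026. The critical line algorithm and the constrained LASSO: One curve, two literatures. arXiv:2609.25704.

Sharma, D. 2026. Computational complexity of data-driven configuration for integer programming, clustering, and learning algorithms. arXiv:2611.41887.

Sharpe, W. F. 1963. A simplified model for portfolio analysis. *Management Sci.* **9** 277–293.

Spielman, D. A., S.-H. Teng. 2004. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM* **51** 385–463.

Vapnik, V. N., A. Ya. Chervonenkis. 1971. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.* **16** 264–280.

Williams, R. 2005. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoret. Comput. Sci.* **348** 357–365.
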